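# Tensor Methods for Nearly Singular Nonlinear Equations: Optimal Order and Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor methods are meant for nonlinear equations whose Jacobian is singular or ill-conditioned at the solution. This paper determines when fast convergence can hold regardless of conditioning, that is, uniformly over all small perturbations of a $C^\infty$ map near one of its roots. The answer depends on one number $\nu$, the highest order to which arbitrarily small perturbations of the map can vanish along a regular curve.

Consider steps that use a Taylor model of degree $m$ and return a bounded number of points. Their best uniform order is exactly $(m+1)/\nu$ if $m\ge\nu$, and none is uniformly superlinear if $m<\nu$. For perturbations that are small in $C^p$, $p\ge2$, the optimal worst case number of evaluations needed to reach residual $\epsilon$ near a root is $\Theta(\log\log\frac1\epsilon)$ if $p>\nu$, is $\Theta(\log\frac1\epsilon)$ if $p=\nu$, and grows as a power of $1/\epsilon$ if $p<\nu$. Arithmetic is not counted. At a root of rank deficiency $r\ge2$, we show that $\nu>(r+4)^2/16$ always and $\nu\le r^2$ generically. Quadratic models are uniformly superlinear only at nonsingular roots and at folds.

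## 1 Introduction

We consider the problem

$$\text{given } F:\mathbb R^n\to\mathbb R^n,\ \text{ find } x \text{ with } F(x)=0. \tag{1.1}$$

Newton's method converges quadratically to a nonsingular root, but its error constant and its region of fast convergence deteriorate as the Jacobian becomes ill-conditioned. At a singular root its rate is usually linear [5], [10].

The tensor methods of Schnabel and Frank [15] address both difficulties by adding a second order term to the linear model. Feng, Frank and Schnabel [8] proved two-step and three-step convergence of order $\frac32$ for two such methods at a *fold*. This is a root $x^*$ of rank deficiency one whose left and right null vectors satisfy $u^TF''(x^*)vv\ne0$. They asked whether the results extend to larger rank deficiency, and expected that they do not, because the model lacks some of the necessary second order information.

Much is now known for a fixed, exactly singular problem. Deflation restores quadratic convergence at isolated roots of complex polynomial systems [13], with a cheaper version when one deflation suffices [12]. At rank deficiency one, a homotopy endgame converges superlinearly using only first derivatives [11]. However, a small change in the data usually turns a singular problem into an ill-conditioned one. Tensor methods for such problems are studied by Bader and Schnabel [1], and clusters of analytic roots near rank deficiency one by Giusti, Lecerf, Salvy and Yakoubsohn [9].

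This paper asks which rates can be guaranteed for *all* problems near a given smooth map $F_*$ with a root of any rank deficiency. The constants may depend on $F_*$, but not on the conditioning of the nearby problem. We attach to the root a number $\nu\in\{1,2,\dots,\infty\}$, its *latent order*, and prove three results.

First, among steps that use a Taylor model of degree $m$ and return a bounded list of points, the best uniform order is $(m+1)/\nu$ when $m\ge\nu$. When $m<\nu$, no such step is uniformly superlinear, even on polynomial perturbations (Theorems 4.4 and 5.2). The formula gives Newton's order 2 for $m=\nu=1$, and order $\frac32$ for quadratic models at a fold.

Second, $\nu$ governs all algorithms, including those with memory and randomization. On a small $C^p$ neighborhood of $F_*$, the number of evaluations needed to reach residual $\epsilon$ near a root is doubly logarithmic, logarithmic or polynomial in $1/\epsilon$ according as $p>\nu$, $p=\nu$ or $p<\nu$. In the last case we find the exponent in the limit as the neighborhood shrinks (Theorem 5.5).

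Third, at rank deficiency $r\ge2$ we have $\nu>\max\{r,(r+4)^2/16\}$ for every root and $\nu\le r^2$ for a generic one (Theorem 6.3). So the degree that the model needs grows quadratically with $r$. For $p=3$, essentially the smoothness assumed in [8], we classify all roots (Corollary 6.4). For example, near $F_*(x)=(x_1^2,x_2^2)$ every algorithm needs $\Omega(\epsilon^{-1/3})$ evaluations in the worst case, even with exact second and third derivatives. Near a fold, $O(\log\log\frac1\epsilon)$ evaluations suffice.

Several ingredients come from elsewhere. D'Angelo [4] showed that orders of contact with curves can jump upward at nearby points. The description of singularities by test curves is standard; see [2]. The closest uniform estimates we know are those of Binyamini and Novikov [3] for holomorphic maps. Their exponent is the multiplicity, which is at least $2^r$. An order given by a similar ratio occurs for tensor methods in uniformly convex minimization [6]. Our covering arguments follow the approach of Yomdin [17], and our lower bounds use the bump function technique of information-based complexity [16].

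Section 2 recalls the tensor model and gives two examples, and Section 3 defines $\nu$. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 relates $\nu$ to the rank deficiency, and Section 7 discusses the scope of the results.

## 2 Tensor methods and rank deficiency two

With current iterate $x^c$, previous iterate $x^-$ and $s=x^--x^c$, the rank one model of [15] is

$$F(x^c)+F'(x^c)d+\big(F(x^-)-F(x^c)-F'(x^c)s\big)\frac{(s^Td)^2}{(s^Ts)^2}. \tag{2.1}$$

When it has roots, the step goes to the one nearest $x^c$ in the Euclidean norm. Since [15] uses at most $\sqrt n$ past points, this is the model used when $n=2$. The following example confirms the expectation in [8].

**Proposition 2.1** *Identify $\mathbb R^2$ with $\mathbb C$ and let $F(z)=z^2$. Suppose that initially $x^c$ and $s$ are nonzero and neither parallel nor perpendicular. Then (2.1) has a root at every iteration, and from the third step on each step multiplies $|x^c|$ by a factor between $0.3$ and $0.6$.*

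*Proof.* The iteration commutes with complex scaling and conjugation. So take $x^c=1$ and $s$ parallel to $e^{i\alpha}$, with $0<\alpha<\pi/2$. Write $a=\cos\alpha$, $b=\sin\alpha$ and $t=\operatorname{Re}(e^{-i\alpha}d)$. The model equation is $1+2d+e^{2i\alpha}t^2=0$, and it is solvable exactly when $at^2+2t+a=0$. The nearer root has $t^2=(1-b)/(1+b)$, which gives

$$d=-e^{i\alpha}\frac{a-ib^2}{1+b},\qquad 1+d=e^{i\alpha}\frac{b(a-i)}{1+b}.$$

Since $(a-i)(a+ib^2)=1-ia^3$, the next angle satisfies $\tan\alpha^+=\cos^3\alpha$. After two steps we therefore always have $\frac13<b<\frac1{\sqrt2}$. The factor $b\sqrt{2-b^2}/(1+b)$ then lies in the stated range. □

A full quadratic model would solve this example in one step. For nearly singular problems there is a second obstacle, which full quadratic models do not remove. The map $(x_1^2,x_2^2)$ grows quadratically in every direction. Yet for any $\lambda\neq0$ the map

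$$(x_1^2-\lambda x_2,\ x_2^2) \tag{2.2}$$

vanishes to fourth order along the curve $(t,t^2/\lambda)$. On that curve the cubic error of a quadratic model can exceed the function being modeled. We will see that curves of this kind are the only obstruction to uniform superlinear convergence.

## 3 Notation and assumptions

From now on $\|\cdot\|$ is the maximum norm and $B(x,\rho)$ is the closed ball. We write $T_kF$ for the Taylor polynomial of degree $k$ at $0$. Distances between polynomials are measured by their coefficients. The following assumption is in force throughout.

**Assumption 3.0** *$F_*$ is a $C^\infty$ map from a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^n$, with $F_*(0)=0$ and rank deficiency $r=n-\operatorname{rank}F_*'(0)$. The integer $p$ is at least 2.*

Call a smooth map $F$ *$(k,j)$-flat* if

$$F(\gamma(y))=O(\|y\|^k)$$

for some smooth $\gamma$ defined near $0\in\mathbb R^j$ with $\gamma(0)=0$ and $\gamma'(0)$ injective. This depends only on $T_{k-1}F$, and $\gamma$ may be replaced by $T_k\gamma$. Hence the $(k,j)$-flat polynomial maps of degree less than $k$ form a semialgebraic set $A(k,j)$.

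Call $F$ *nearly $(k,j)$-flat* if $T_{k-1}F$ lies in the closure of $A(k,j)$. This property passes to limits of Taylor coefficients. It is also preserved by lowering $k$ or $j$, and by linear changes of the variables and equations. The *latent order* of the root is

$$\nu=\sup\{k: F_* \text{ is nearly } (k,1)\text{-flat}\}.$$

When $p<\nu$ we also define

$$\sigma=\max\{j: F_* \text{ is nearly } (p+1,j)\text{-flat}\}.$$

Then $1\le\sigma\le r$, since small perturbations cannot increase the rank deficiency.

**The problem class.** For small $\delta>0$, let $\mathcal F(p,\delta)$ consist of the $C^p$ maps $F$ on $B(0,\delta)$ such that all partial derivatives of $F-F_*$ of orders $0,\dots,p$ are bounded by $\delta$. Let $1\le k\le p$, and let $P_z(d)$ be the Taylor polynomial of degree $k$ of such an $F$ at $z$. The $k$th derivatives of $F$ vary by $O(\delta)$. So, uniformly in $F$ and in $z,z+d\in B(0,\delta)$,

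$$P_z=T_kF_*+O(\delta),\qquad \|F(z+d)-P_z(d)\|\le O(\delta)\,\|d\|^k. \tag{3.1}$$

We write $Z(F,\eta)=\{x\in B(0,\delta):\|F(x)\|\le\eta\}$.

An *instance* consists of $F\in\mathcal F(p,\delta)$, a point $x^0$ and a radius $\rho_0$, such that $B(x^0,2\rho_0)\subset B(0,\delta)$ and $F$ has a root in $B(x^0,\rho_0)$. The task is to find $x\in B(x^0,2\rho_0)$ with $\|F(x)\|\le\epsilon$. An algorithm knows everything except $F$. One *evaluation* returns $F$ and its derivatives up to order $p$ at a chosen point.

We let $\operatorname{cost}(\epsilon)$ be the least number of evaluations with which some algorithm, possibly randomized, succeeds on every instance with probability at least $\frac23$. Constants may depend on $F_*$, $n$, $p$ and $\delta$, but never on the instance or on $\epsilon$.

**Reduction.** Split $x=(y,w)\in\mathbb R^j\times\mathbb R^{n-j}$, and split a smooth map $F=(F^1,F^2)$ likewise. Suppose that $F(0)=0$ and $\partial_wF^2(0)$ is invertible. Then $F^2(y,w(y))=0$ defines $w(y)$ near $0$. The *reduced map* of Lyapunov and Schmidt is $\varphi(y)=F^1(y,w(y))$.

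**Lemma 3.1** *Let $k\ge2$ and $i\le j$. Then $F$ is $(k,i)$-flat if and only if $\varphi$ is. The same holds for near flatness.*

*Proof.* If $\varphi$ vanishes to order $k$ along $\gamma$, then so does $F$ along $(\gamma,w\circ\gamma)$. Conversely, let $F$ vanish to order $k$ along $(\gamma^1,\gamma^2)$. Then $\gamma^2-w\circ\gamma^1$ vanishes to order $k$. Hence $\gamma^1$ has injective derivative, and $\varphi\circ\gamma^1$ vanishes to order $k$.

For near flatness, note that the Taylor coefficients of $\varphi$ depend continuously on those of $F$, and that adding $(h(y),0)$ to $F$ adds $h$ to $\varphi$. □

We use three standard facts about semialgebraic sets [7].

* (S1) Sets defined from semialgebraic sets by first order formulas are semialgebraic. The members of a semialgebraic family have a bounded number of connected components.
* (S2) For each $k$, a semialgebraic map on $Y\subset\mathbb R^j$ is $C^k$ on an open subset of $\mathbb R^j$ that is contained in $Y$ and has full measure in $Y$.
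* (S3) If $A$ is semialgebraic and nonempty, then $\dim(\overline A\setminus A)<\dim A$.

## 4 Uniform convergence analysis of a tensor method

### 4.1 Introduction

Let $M_x$ be the Taylor model of $F$ at $x$ of degree $m=p-1$. There is a constant $L$, valid on $\mathcal F(p,\delta)$ for all small $\delta$, such that

$$\|F(y)-M_x(y)\|\le L\rho^p\quad\text{whenever }\|y-x\|\le\rho. \tag{4.1}$$

A model can have several approximate roots, of which only some are near real roots of $F$. The following method follows all of them. It is a subdivision method with Taylor models, a familiar type [14]. The issue is how many points it must retain.

**Algorithm 4.0**

An exponent $q\ge1$ is given. Set $D=B(x^0,\rho_0)$ and $X_0=\{x^0\}$. For $k=0,1,2,\dots$:

1. Form $M_x$ for each $x\in X_k$, and let
$$W_k=\bigcup_{x\in X_k}\{y\in D\cap B(x,\rho_k):\ \|M_x(y)\|\le L\rho_k^p\}.$$
2. Set $\rho_{k+1}=\min\{\rho_k/2,\ \rho_k^q\}$.
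3. Let $X_{k+1}$ be a maximal subset of $W_k$ whose points are more than $\rho_{k+1}$ apart. □

We will show that the size of $X_k$ stays bounded when $q\le p/\nu$. The idea is as follows. If $F$ is very small on a long set, that set contains a curve parametrized by one coordinate. The curve may bend sharply, but at some point the derivatives of the model *along* it are small. Subtracting a small polynomial in that coordinate then produces a flat map, which the definition of $\nu$ forbids.

### 4.2 Analysis of the set of approximate roots

**Lemma 4.1** *Let $k\ge1$ and $j\le n$, and suppose that $F_*$ is not nearly $(k+1,j)$-flat. There are $c_0\in(0,1)$ and $C$ with the following property. Let $P$ be a polynomial map of degree at most $k$ within $c_0$ of $T_kF_*$, let $c,\rho\in(0,c_0]$, and let*

$$S=\{x\in B(0,\rho):\|P(x)\|\le c\rho^k\}.$$

*Then every projection $\pi$ onto $j$ of the coordinates satisfies $\operatorname{vol}_j\pi(S)\le Cc^{1/k}\rho^j$.*

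*Proof.* For $y\in Y=\pi(S)$, let $\gamma(y)$ be the lexicographically least point of the compact set $S\cap\pi^{-1}(y)$. Put $g=P\circ\gamma$. Let $Y^\circ$ be the set of interior points of $Y$ near which $\gamma$ is $C^{k+1}$. By (S2), it has full measure in $Y$.

Set $K=(c_0/c)^{1/k}$ and $H_i=c\rho^k(K/\rho)^i$. Then $\|g\|\le H_0$, and $H_i\le c_0$ for $i\le k$. Let $u$ be a partial derivative of order $i$ of a component of $g$, where $0\le i<k$. For each coordinate direction $l$ consider

$$\{y\in Y^\circ:\ |u(y)|\le H_i,\ \ |\partial_lu(y)|>H_{i+1}\}. \tag{4.2}$$

By (S1), a line in direction $l$ meets this set in a bounded number of points and intervals, with a bound depending only on $n$ and $k$. On each interval $u$ is monotone, so the interval has length at most $2H_i/H_{i+1}=2\rho/K$. By Fubini's theorem, the finitely many sets (4.2) have total volume at most $C_1\rho^j/K$.

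Suppose that $Y$ has larger volume than this. Choose $y_0\in Y^\circ$ outside all the sets (4.2). By induction on $i$, every derivative of $g$ of order $i\le k$ is at most $H_i\le c_0$ at $y_0$. Let $E$ be the Taylor polynomial of degree $k$ of $y\mapsto g(y_0+y)$, and let $z=\gamma(y_0)$. Since $\pi\circ\gamma$ is the identity, the map

$$x\mapsto P(z+x)-E(\pi x)$$

is $(k+1,j)$-flat along $y\mapsto\gamma(y_0+y)-z$. It is within $O(c_0)$ of $T_kF_*$. For small $c_0$ this contradicts the hypothesis. □

The next lemma passes from polynomials to $C^p$ maps. Its main point is that the approximate roots cannot split into clusters at arbitrarily many scales.

**Lemma 4.2** *Let $p\ge\nu$. There are $\delta_0$, $C_0$ and $N_0$ such that, for $\delta\le\delta_0$, $F\in\mathcal F(p,\delta)$ and $\eta>0$, the set $Z(F,\eta)$ is covered by $N_0$ balls of radius $C_0\eta^{1/\nu}$.*

*Proof.* Apply Lemma 4.1 with $k=\nu$ and $j=1$. Fix $c\le c_0$ with $nCc^{1/\nu}<\frac12$. By (3.1), we may choose $\delta_0\le c_0/2$ so that every $P_z$ is within $c_0$ of $T_\nu F_*$ and has remainder at most $\frac c2\|d\|^\nu$. For $z\in B(0,\delta)$ let

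$$R_z=\{\|d\|:\ 0<\|d\|\le2\delta,\ \ \|P_z(d)\|\le c\|d\|^\nu\}.$$

By (S1), $R_z$ has at most $N_1$ components, where $N_1$ depends only on $n$ and $\nu$.

The set $R_z$ contains no interval $[\rho/2,\rho]$. Otherwise each number in that interval would be the absolute value of a coordinate of a point of the set $S$ of Lemma 4.1, with $P=P_z$. This would give $\rho/2\le nCc^{1/\nu}\rho$. Consequently $R_z$ cannot contain $N_1+1$ numbers, each more than twice the next.

Put $C_0=(2/c)^{1/\nu}$. Let $U_0$ be a finite subset of $Z(F,\eta)$ whose points are at least $C_0\eta^{1/\nu}$ apart. For distinct $z,z'\in U_0$ we have $\eta\le\frac c2\|z'-z\|^\nu$, and hence $\|z'-z\|\in R_z$.

Suppose that $U_0$ has more than $N_0=5^{nN_1}$ points. Given $U_i$ of diameter $\Delta_i$, enclose it in a cube of side $\Delta_i$ and divide that cube into $5^n$ equal cubes. Let $U_{i+1}$ be the part of $U_i$ in a most populated one. Then $U_{N_1}$ still has at least two points; let $z$ be one of them.

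For each $i\le N_1$, the set $U_i$ has a point whose distance from $z$ lies in $[\Delta_i/2,\Delta_i]$. Since $\Delta_{i+1}\le\Delta_i/5$, these are $N_1+1$ members of $R_z$, each more than twice the next. This is a contradiction. So $|U_0|\le N_0$, and a maximal $U_0$ supplies the centers of the cover. □

**Lemma 4.3** *Let $p<\nu$ and $\beta>0$. There are $\delta_0$ and $C$ such that, for $\delta\le\delta_0$, $F\in\mathcal F(p,\delta)$ and $0<\eta\le1$, the set $Z(F,\eta)$ is covered by at most $C\eta^{-(\sigma+\beta)/p}$ balls of radius $C\eta^{1/p}$.*

*Proof.* The case $\sigma=n$ is trivial. Otherwise apply Lemma 4.1 with $k=p$ and $j=\sigma+1$, and let $S$ be as in that lemma. Fix $\theta\in(0,1)$, and take a randomly translated cubical grid of mesh $\theta\rho$. A *grid plane* is an affine subspace obtained by fixing some coordinates, possibly none, at grid values.

The expected number of grid planes with $\sigma+1$ fixed coordinates that meet $S$ is

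$$\sum_\pi\frac{\operatorname{vol}_{\sigma+1}\pi(S)}{(\theta\rho)^{\sigma+1}}=O(c^{1/p}\theta^{-\sigma-1}).$$

Choose $c$, depending on $\theta$, to make this less than one. For some translate, only planes with at most $\sigma$ fixed coordinates then meet $S$. There are $O(\theta^{-\sigma})$ such planes meeting $B(0,\rho)$.

If a grid cube meets $S$, take a face of least dimension that meets $S$, allowing the cube itself. The relative boundary of this face misses $S$. So the face contains a whole component of the intersection of $S$ with its grid plane. Each face belongs to at most $2^n$ cubes. By (S1), $S$ therefore meets at most $C_1\theta^{-\sigma}$ cubes, with $C_1$ independent of $\theta$ and $c$. Now fix $\theta$ so that $C_1\le\theta^{-\beta}$.

For small $\delta_0$, (3.1) gives the following. If $z\in B(0,\delta)$, $\rho\le\delta$ and $\eta\le\frac c2\rho^p$, then $Z(F,\eta)\cap B(z,\rho)$ is covered by at most $\theta^{-\sigma-\beta}$ balls of radius $\theta\rho$ with centers in $B(0,\delta)$. Start with $B(0,\delta)$, and repeat until the radius first falls below $(2\eta/c)^{1/p}$. □

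### 4.3 Convergence of Algorithm 4.0

**Theorem 4.4** *On every instance, Algorithm 4.0 produces nonempty sets $X_k$ such that each root of $F$ in $D$ is within $\rho_k$ of $X_k$, and $\|F\|\le2L\rho_k^p$ on $X_{k+1}$. Moreover:*

*(a) If $p\ge\nu$, $1\le q\le p/\nu$ and $\delta$ is small enough, then $|X_k|$ is bounded independently of $k$ and of the instance.*

*(b) If $p<\nu$, $q=1$, $\beta>0$ and $\delta$ is small enough in terms of $\beta$, then $|X_{k+1}|=O(\rho_k^{-\sigma-\beta})$.*

*Proof.* By (4.1), a root in $D$ that is within $\rho_k$ of $X_k$ belongs to $W_k$. By maximality it is within $\rho_{k+1}$ of $X_{k+1}$. Also by (4.1), $W_k\subset Z(F,2L\rho_k^p)$. This proves the first statement.

In case (a), Lemma 4.2 covers $W_k$ by $N_0$ balls of radius $O(\rho_k^{p/\nu})$. Since $\rho_{k+1}\ge\frac12\rho_k^{p/\nu}$, each ball contains a bounded number of points of $X_{k+1}$. Case (b) follows in the same way from Lemma 4.3. □

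The choice $q=p/(p-1)$ works whenever $\nu<p$, so superlinear convergence requires no knowledge of $r$ or of the exact value of $\nu$. Also, the proof uses only (4.1). After enlarging $L$, we may therefore replace $M_x$ by the polynomial of degree $p-1$ that interpolates $F$ on a fixed unisolvent pattern scaled to $B(x,\rho_k)$. The method then uses function values only.

## 5 Lower bounds

### 5.1 Introduction

We now show that neither the order nor the evaluation count of Algorithm 4.0 can be essentially improved. We first move from $F_*$ to a nearby map whose reduced map is flat. We then perturb that reduced map in ways that evaluations are slow to distinguish.

**Lemma 5.1** *Let $F_*$ be nearly $(k,j)$-flat. There are maps $G$, with $G-F_*$ an arbitrarily small polynomial of degree at most $k$, which after a permutation of the variables have a reduced map $\varphi(y)=O(\|y\|^k)$ on $\mathbb R^j$. If $j=1$, we may also require $\varphi^{(k)}(0)\ne0$.*

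*For each such $G$ there are a constant $C$ and a neighborhood of $0$ in which every $C^1$ map $F=G+(h(y),0)$ satisfies*

$$\|\varphi(y)+h(y)\|\le C\|F(y,w)\|. \tag{5.1}$$

*The roots of $F$ there are the points $(y,w(y))$ with $(\varphi+h)(y)=0$. Such a root is nonsingular if $(\varphi+h)'(y)$ is.*

*Proof.* Add a small polynomial of degree less than $k$ to make $F_*$ flat. After permuting the variables, it vanishes to order $k$ along a graph $w=\omega(y)$, where $\omega$ is a polynomial of degree less than $k$. Now add $\lambda(0,w-\omega(y))$. This preserves flatness, and it makes $\partial_wG^2(0)$ invertible for all small $\lambda\ne0$. Then $w(y)=\omega(y)+O(\|y\|^k)$, so $\varphi(y)=O(\|y\|^k)$. If $j=1$, add a small multiple of $(y^k,0)$ if necessary.

Near $0$ we have $\|w-w(y)\|=O(\|G^2(y,w)\|)$ and

$$F^1(y,w)=\varphi(y)+h(y)+O(\|w-w(y)\|).$$

This gives (5.1) and the description of the roots. At a root, $(\varphi+h)'$ is the Schur complement of $\partial_wG^2$ in $F'$. □

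Below we always take $G$ within $\delta/2$ of $F_*$ in $C^p$. Then $G+(h,0)$ belongs to $\mathcal F(p,\delta)$ whenever $h$ is small in $C^p$.

### 5.2 Analysis of a single step

A *step of degree $p-1$* is any rule that assigns to $x^0$, $\rho_0$ and the Taylor model $M_{x^0}$ a list of at most $N$ points, where $N$ is fixed. Its *error* on an instance is the least distance from a listed point to a root of $F$ in $B(x^0,2\rho_0)$.

**Theorem 5.2** *If $p>\nu$ and $\delta$ is small enough, some step of degree $p-1$ has error at most $\rho_0^{p/\nu}$ on every instance.*

*Conversely, let $p\geq2$ be arbitrary and $k=\min\{p,\nu\}$. For every step of degree $p-1$ there is $c>0$ such that, for each small $\rho_0$, some instance of radius $\rho_0$ has error at least $c\rho_0^{p/k}$. In this instance $F-F_*$ is a polynomial of degree at most $p$.*

*Proof.* The first statement follows from Theorem 4.4(a) with $q=p/\nu$.

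For the converse, take $G$ from Lemma 5.1 with $j=1$ and $\varphi$ of order exactly $k$. Let $\Lambda\ge1$ be a Lipschitz constant of the curve $(t,w(t))$. Put $e=\rho_0/\Lambda$, $x^0=(e,w(e))$ and $\tau=e^{p/k}\le e$. For constants $a\le\frac12$ and $K>1$, define

$$t_i=aK^{-i}\tau,\qquad h_i(t)=-\varphi(t_i)\Big(\frac{t-e}{t_i-e}\Big)^p,\qquad i=0,\dots,N.$$

The coefficients of $h_i$ are $O(a^k)$, so $F_i=G+(h_i,0)$ belongs to $\mathcal F(p,\delta)$ when $a$ is small. All the $F_i$ have the same Taylor model at $x^0$, and $F_i$ has the root $(t_i,w(t_i))$ in $B(x^0,\rho_0)$.

The first coordinate $t$ of any root of $F_i$ in $B(x^0,2\rho_0)$ satisfies $|t-e|\le2\Lambda e$ and

$$|\varphi(t)|=|\varphi(t_i)|\,\Big|\frac{t-e}{t_i-e}\Big|^p.$$

Hence $|t|=O(t_i)$. For small $a$ this gives $|t|\le e/2$, and the same equation then gives

$$t_i/C_1\le|t|\le C_1t_i,$$

with $C_1$ independent of $K$. Take $K=2C_1^2$. The $N+1$ root sets are then separated from each other by a fixed multiple of $\tau$. A list of $N$ points cannot come closer than half this separation to all of them. □

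When $p\le\nu$ the lower bound is $c\rho_0$. Thus no step of degree less than $\nu$ is uniformly superlinear.

### 5.3 Analysis of arbitrary algorithms

Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 for $\|y\|\le\frac12$, and with compact support in $\|y\|<1$. In both lemmas below we take $x^0=0$, and we fix $\rho_0$ so small that Lemma 5.1 applies on $B(0,2\rho_0)$. We then fix $\ell_0\in(0,1)$ such that $(y,w(y))\in B(0,\rho_0)$ for $\|y\|\le\ell_0$.

We will bound the success probability of a deterministic algorithm on a random instance. By averaging, the bounds also hold for randomized algorithms.

**Lemma 5.3** *If $p>\nu$, then $\operatorname{cost}(\epsilon)=\Omega(\log\log\frac1\epsilon)$. If $p=\nu$, then $\operatorname{cost}(\epsilon)=\Omega(\log\frac1\epsilon)$.*

*Proof.* Take $G$ with $j=1$ and $\varphi$ of order exactly $\nu$. We may assume that $|\varphi(t)|\ge c|t|^\nu$ and $\varphi'(t)\neq0$ for $0<|t|\le2\rho_0$. Fix a small $a\le\frac16$. For signs $b_1,\dots,b_J$ define

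$$\ell_{i+1}=a\ell_i^{\,p-\nu+1},\qquad z_0=0,\qquad z_{i+1}=z_i+2b_{i+1}\ell_{i+1},\qquad I_i=(z_i-\ell_i,z_i+\ell_i),$$

$$\psi(t)=t-\sum_{i=0}^{J-1}2b_{i+1}\ell_{i+1}\,\chi\Big(\frac{t-z_i}{\ell_i}\Big).$$

The two possible intervals $I_{i+1}$ are disjoint, and both lie where the $i$th cutoff equals 1. In particular $\psi(t)=t-z_J$ on $I_J$.

We first show that $\varphi\circ\psi-\varphi$ is $O(a)$ in $C^p$, uniformly in $J$. On $I_i\setminus I_{i+1}$ only the $i$th term of the sum varies. There $|\psi|\le2\ell_i$, and for $1\le l\le p$,

$$(\psi-t)^{(l)}=O(a\ell_i^{\,p-\nu}\ell_i^{\,1-l}),\qquad \psi^{(l)}=O(\ell_i^{\,1-l}),\qquad \varphi^{(l)}\circ\psi=O(\ell_i^{\,\nu-l}).$$

By the chain rule, $(\varphi\circ\psi)^{(p)}-\varphi^{(p)}\circ\psi$ is a sum of products. Each consists of some $\varphi^{(l)}\circ\psi$ and derivatives of $\psi$ or $\psi-t$, with at least one derivative of $\psi-t$. Each product is

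$$O\big(\ell_i^{\,\nu-l}\cdot a\ell_i^{\,p-\nu}\cdot\ell_i^{\,l-p}\big)=O(a).$$

On $I_J$ the difference is zero. Since $\psi-t=O(a)$, it follows that $(\varphi\circ\psi-\varphi)^{(p)}=O(a)$ on $I_0$. The function $\varphi\circ\psi-\varphi$ is supported in $I_0$, so integration bounds its lower derivatives as well.

Now put $h=\varphi\circ\psi-\varphi-\varphi(\tau)$, where $0<\tau<\ell_J$ and $|\varphi(\tau)|\le\min\{a,\epsilon\}$. For small $a$ this defines an instance. Indeed $\varphi+h$ vanishes at $z_J+\tau$, and all its zeros in $|t|\le2\rho_0$ are simple.

Since $\psi'\ge\frac12$, (5.1) shows that the first coordinate of an acceptable answer is within $C_1\epsilon^{1/\nu}$ of $z_J$. Let $J$ be the largest index with $\ell_J>C_1\epsilon^{1/\nu}$, so that this coordinate must lie in $I_J$. Then $J=\Theta(\log\log\frac1\epsilon)$ if $p>\nu$, and $J=\Theta(\log\frac1\epsilon)$ if $p=\nu$.

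Choose the signs independently and uniformly, and reveal them as follows. Suppose $b_1,\dots,b_i$ are known and the algorithm evaluates at a point with first coordinate $t$. While $i<J$ and $t\in I_i$, reveal $b_{i+1}$ and increase $i$. The revealed signs then determine the result of the evaluation.

After each revealed sign the loop continues with probability at most $\frac12$. So an evaluation reveals at most two signs in expectation. Treat the answer as one more evaluation. Success requires all $J$ signs to be revealed. By Markov's inequality, an algorithm with $N$ evaluations succeeds with probability at most $2(N+1)/J$. □

**Lemma 5.4** *If $p<\nu$, then $\operatorname{cost}(\epsilon)=\Omega(\epsilon^{-\sigma/p})$.*

*Proof.* Take $G$ with $k=p+1$ and $j=\sigma$. Since $\varphi(y)=O(\|y\|^{p+1})$, the map $\chi(y/\ell)\varphi(y)$ is $O(\ell)$ in $C^p$. Fix a small $\ell$, and take $\rho_0\le\ell/4$.

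Let $v$ be a small regular value of $(1-\chi(y))e_1+\chi(y)y$, and let $\xi$ be this map minus $v$. Then $\xi$ is a nonzero constant outside the unit ball. It vanishes at $v$, and all its zeros are nonsingular.

Put $\lambda=(K'\epsilon)^{1/p}$, and choose $Q=\Theta(\lambda^{-\sigma})$ disjoint balls $B(y_i,\lambda)$ in $B(0,\ell_0)\subset\mathbb R^\sigma$. Define

$$h_i(y)=-\chi(y/\ell)\varphi(y)+K\epsilon\,\xi\big((y-y_i)/\lambda\big).$$

For $\|y\|\le2\rho_0$, the map $\varphi+h_i$ equals the last term. Choose $K$ so large that, by (5.1), every acceptable answer has $y\in B(y_i,\lambda)$. Then choose $K'$ so large that the last term is small in $C^p$.

Outside its own ball, each $h_i$ agrees with one common map. Run the algorithm on that common map. Its $N$ evaluations and its answer touch at most $N+1$ of the balls, and it fails on the instance belonging to any other ball. For uniformly random $i$, it therefore succeeds with probability at most $(N+1)/Q$. □

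### 5.4 The evaluation complexity

**Theorem 5.5** *Let Assumption 3.0 hold. The following estimates hold as $\epsilon\to0$.*

*(a) If $p>\nu$ and $\delta$ is small enough, then $\operatorname{cost}(\epsilon)=\Theta(\log\log\frac1\epsilon)$.*

*(b) If $p=\nu$ and $\delta$ is small enough, then $\operatorname{cost}(\epsilon)=\Theta(\log\frac1\epsilon)$.*

*(c) If $p<\nu$, then $\operatorname{cost}(\epsilon)=\Omega(\epsilon^{-\sigma/p})$. For each $\beta>0$ and all sufficiently small $\delta$, it is also $O(\epsilon^{-(\sigma+\beta)/p})$.*

*The upper bounds are attained deterministically. The lower bounds hold even if every root in $B(x^0,2\rho_0)$ is required to be nonsingular.*

*Proof.* The lower bounds are Lemmas 5.3 and 5.4, whose instances have only nonsingular roots in that ball.

For the upper bounds, run Algorithm 4.0 until $2L\rho_k^p\le\epsilon$, and return a point of $X_{k+1}$. In case (a) take $q=p/\nu$, and in case (b) take $q=1$. This requires $O(\log\log\frac1\epsilon)$ and $O(\log\frac1\epsilon)$ iterations respectively. Each has bounded cost by Theorem 4.4(a). In case (c) take $q=1$ and sum the geometric series given by Theorem 4.4(b). □

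## 6 Latent order and rank deficiency

### 6.1 Introduction

It remains to compute $\nu$. If $r\ge1$, linear changes of coordinates give a reduced map $f:\mathbb R^r\to\mathbb R^r$ of $F_*$ with $f'(0)=0$. By Lemma 3.1 it has the same $\nu$ and $\sigma$ as $F_*$. Write

$$f(x)=H(x,x)+O(\|x\|^3),$$

with $H$ symmetric and bilinear.

When $r=1$, the root is a fold if $f$ has order exactly two, and a *cusp* if $f$ has order exactly three. When $r=2$, call the root *elliptic* if $H(v,\cdot)$ is invertible for every $v\ne0$. The map $z^2$ of Proposition 2.1 is elliptic, while $(x_1^2,x_2^2)$ is not.

The lower bounds on $\nu$ rest on a scaling observation. At a small scale $\lambda$, a quadratic term can be cancelled along a curve by a linear term with coefficients $O(\lambda)$. This provides about $r$ free parameters per equation. If an equation begins with cubic terms, quadratic terms can be used in the same way, and they provide on the order of $r^2$ parameters.

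### 6.2 Construction of flat perturbations

**Lemma 6.1** *If $k,j\geq1$ and $\binom{j+k}{k}\le r+1$, then $F_*$ is nearly $(k+1,j)$-flat.*

*Proof.* Let $\Gamma(y)\in\mathbb R^r$ list the nonconstant monomials of degree at most $k$ in $y\in\mathbb R^j$, padded with zeros. Then

$$\lambda^{-2}f(\lambda\Gamma(y))=A_\lambda\Gamma(y)+O(\|y\|^{k+1})$$

for a matrix $A_\lambda$ that stays bounded as $\lambda\to0$. The map $f(x)-\lambda A_\lambda x$ is $(k+1,j)$-flat along $\lambda\Gamma$, and it tends to $f$. □

**Lemma 6.2** *Let $g:\mathbb R^j\to\mathbb R^j$ be smooth near $0$, with $g(x)=O(\|x\|^2)$ and with last component $g_j(x)=O(\|x\|^3)$. Then $g$ is nearly $(k,1)$-flat for $k=\lfloor(j+2)^2/4\rfloor+1$.*

*Proof.* Let $Q_i$ be the quadratic part of $g_i$. The equations $x_{i+1}=Q_i(x)$, $i<j$, define a curve $\Gamma(t)$ through $0$ with $\Gamma_1(t)=t$. Its Taylor coefficients are polynomials in the coefficients of the $Q_i$. Consider the following property.

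(P) Modulo $t^k$, each of $t,\dots,t^{k-1}$ equals $R(\Gamma(t))$ for some polynomial $R$ of degree at most two with $R(0)=0$.

This says that a matrix depending polynomially on the $Q_i$ has full row rank. So it holds for a dense set of $Q_i$ if it holds once.

Let $a=\lfloor(j+2)/2\rfloor$ and $b=\lceil(j+2)/2\rceil$, so that $ab=k-1$. The curve

$$(t,t^2,\dots,t^a,t^{2a},t^{3a},\dots,t^{(b-1)a})$$

has $a+b-2=j$ components. Each component after the first is a product of two earlier ones, so this curve arises from some $Q_i$. Each of $t,\dots,t^{ab}$ is a component or a product of two components, so (P) holds. Since near flatness passes to limits, we may assume that (P) holds for $g$.

The equations $x_{i+1}=\lambda^{-2}g_i(\lambda x)$, $i<j$, define a curve $\Gamma_\lambda$ whose Taylor coefficients tend to those of $\Gamma$ as $\lambda\to0$. The Taylor coefficients of $\lambda^{-3}g_j(\lambda\Gamma_\lambda(t))$ stay bounded. By (P) and continuity,

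$$\lambda^{-3}g_j(\lambda\Gamma_\lambda(t))=R_\lambda(\Gamma_\lambda(t))+O(t^k),$$

where $R_\lambda$ has degree at most two and bounded coefficients. The map with components

$$g_i(x)-\lambda x_{i+1}\quad(i<j),\qquad g_j(x)-\lambda^3R_\lambda(x/\lambda)$$

is $(k,1)$-flat along $\lambda\Gamma_\lambda$. It differs from $g$ by a polynomial with coefficients $O(\lambda)$. □

### 6.3 The value of the latent order

**Theorem 6.3** *Let Assumption 3.0 hold.*

*(a) If $r=0$, then $\nu=1$. If $r=1$, then $\nu$ is the order of vanishing of $f$.*

*(b) If $r\ge2$, then $\nu>\max\{r,(r+4)^2/16\}$.*

*(c) If $r=2$, then $\nu=3$ at an elliptic root and $\nu\ge4$ at any other root.*

*(d) Let $r\ge2$. Among the Taylor polynomials of degree $r^2$ having a root of rank deficiency $r$ at $0$, those with $\nu>r^2$ form a closed set of measure zero.*

*(e) $\nu$ is at most the multiplicity $\dim\mathbb R[[x]]/(F_*)$.*

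*Proof.* (a) A nearly $(2,1)$-flat map has a singular Jacobian. In one variable, $A(k,1)=\{0\}$.

(b) Lemma 6.1 with $j=1$ and $k=r$ gives $\nu>r$.

For the other bound, consider the quadratic forms $u^TH$ with $u$ on the unit sphere. The set of $u$ giving more than $r/2$ positive eigenvalues is open, and so is the set giving more than $r/2$ negative eigenvalues. These sets are disjoint and are exchanged by $u\mapsto-u$. Since the sphere is connected, some $u$ lies in neither. For this $u$, the form vanishes on a subspace of dimension $j=\lceil r/2\rceil$.

Choose coordinates in which this subspace is spanned by $e_1,\dots,e_j$ and $u^Tf=f_j$. Add $\lambda x_i$ to $f_i$ for each $i>j$, and eliminate the last $r-j$ variables. The eliminated variables are $O(\|y\|^2)$, so the reduced map satisfies the hypotheses of Lemma 6.2. Apply that lemma and Lemma 3.1, and let $\lambda\to0$. This gives $\nu>(j+2)^2/4\ge(r+4)^2/16$.

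(c) Suppose the root is not elliptic. Then $u^TH(v,\cdot)=0$ for some nonzero $u$ and $v$. Choose coordinates with $v=e_1$ and $u^Tf=f_2$, so that the quadratic part of $f_2$ is a multiple of $x_2^2$. Let $a$ be the coefficient of $x_1^2$ in $f_1$, and $b$ the coefficient of $x_1^3$ in $f_2$. By passage to the limit we may assume $a\ne0$. Consider

$$\big(f_1-\lambda x_2,\ \ f_2-(\lambda b/a)x_1x_2\big).$$

The first component vanishes on a curve $x_2=(a/\lambda)x_1^2+O(x_1^3)$. On that curve the second component is $O(x_1^4)$. Letting $\lambda\to0$ gives $\nu\ge4$.

Now let the root be elliptic. By (b), $\nu\ge3$. Suppose that a sequence of $(4,1)$-flat maps $Ax+\tilde H(x,x)+C(x,x,x)$ tends to $T_3f$. Parametrize each curve as $vt+wt^2+zt^3+\cdots$, with $v$ a Euclidean unit vector and $w,z\perp v$. Then

$$Aw+\tilde H(v,v)=0,\qquad Az+2\tilde H(v,w)+C(v,v,v)=0.$$

Far along the sequence, the inverses of $\tilde H(v,\cdot)$ are uniformly bounded. Since $A\to0$, the first equation forces $\|w\|\to\infty$. In the plane $z=\mu w$ for a scalar $\mu$, so the two equations give

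$$\tilde H(v,2w-\mu v)=-C(v,v,v).$$

Hence $w$ is bounded, a contradiction.

(d) Put $k=r^2+1$, and work in the space of polynomial maps of degree less than $k$ that vanish at $0$. Let $A^\circ$ be the part of $A(k,1)$ with rank deficiency one. By Lemma 5.1 it is dense in $A(k,1)$.

Near any of its points, $A^\circ$ is defined by the vanishing of the coefficients of $t,\dots,t^{k-1}$ in the scalar reduced map. These conditions are independent, because adding $(h,0)$ adds $h$ to the reduced map. So $A^\circ$ has codimension $r^2$.

The maps of rank deficiency $r$ form a manifold of codimension $r^2$ that is disjoint from $A^\circ$. Those with $\nu\ge k$ are its intersection with $\overline{A^\circ}$. This intersection is relatively closed, and by (S3) it has smaller dimension than the manifold.

(e) Let $\mathfrak m$ be the ideal of polynomials vanishing at $0$. For $P\in A(k,1)$, composition with the curve maps $\mathbb R[x]/((P)+\mathfrak m^k)$ onto $\mathbb R[t]/(t^k)$. So the former space has dimension at least $k$. This dimension is the corank of a matrix that depends linearly on $P$, and so the bound persists on the closure of $A(k,1)$. For $P=T_{k-1}F_*$ the dimension is at most the multiplicity. □

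The bound in (e) can be attained. For $F_*=(x_1^2,\dots,x_r^2)$, subtracting $\lambda x_{i+1}$ from the $i$th component for each $i<r$, as in (2.2), shows that $\nu=2^r$.

**Corollary 6.4** *Let Assumption 3.0 hold with $p=3$, and let $\delta$ be small enough. A step based on the quadratic Taylor model can be uniformly superlinear if and only if the root of $F_*$ is nonsingular or a fold. The evaluation complexity is as follows.*

| Root of $F_*$ | $\nu$ | $\operatorname{cost}(\epsilon)$ |
|---|---|---|
| nonsingular, or a fold | 1 or 2 | $\Theta(\log\log\frac1\epsilon)$ |
| a cusp, or elliptic of rank deficiency two | 3 | $\Theta(\log\frac1\epsilon)$ |
| any other, including every root with $r\ge3$ | at least 4 | $\Omega(\epsilon^{-1/3})$ |

*Proof.* Combine Theorems 5.2, 5.5 and 6.3. □

By Lemma 6.1, the exponent $\sigma/p$ in Theorem 5.5(c) tends to infinity with $r$ for every fixed $p$.

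## 7 Discussion and conclusions

The fold condition of [8] describes exactly the singular roots near which quadratic models can be superlinear regardless of conditioning. At larger rank deficiency there are two separate difficulties. The rank one model can be slow on a fixed problem, as Proposition 2.1 shows. Complete second order information removes that example, but it does not give a uniform rate. At a generic root, a uniform superlinear step requires a model of degree $\Theta(r^2)$, and a doubly logarithmic evaluation count requires a comparable number of derivatives of $F$.

These are worst case results over a neighborhood of problems. They do not conflict with fast convergence on a particular problem, or with the computational gains at rank deficiency two reported in [15]. For analytic problems, Theorem 5.2 still limits the order of a step, but the smoothness needed in Theorem 5.5(a) is available whenever $\nu$ is finite.

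Algorithm 4.0 establishes what is possible in terms of evaluations. We have not bounded its arithmetic cost, and our bound on the number of retained points is very large. Since the obstruction to fast convergence lies along curves, it may be enough to use high order terms along a few curves, in the spirit of the low rank models of [15]. Whether this yields a practical method with uniform guarantees is open. So are the exact generic values of $\nu$ for $r\ge3$, and the question of whether $\beta$ can be removed from Theorem 5.5(c).
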